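# How Rarely Can Momentum Be Used in Alternating Least-Squares for CCA?

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least-squares (ALS) for canonical correlation analysis (CCA) is known to stay accelerated when momentum is applied only at every other update. We ask how much rarer momentum can be, and determine the answer with its leading constant. Suppose each sweep of two least-squares solves has accuracy $\delta$, much finer than the target accuracy $\epsilon$. One momentum step per $\log(1/\delta)/\log(3+2\sqrt2)$ sweeps is then necessary and sufficient for the full Chebyshev rate. At lower frequencies, the best possible rate is given by an explicit integral. When momentum is rare, $M$ momentum steps require $(\frac{\pi}{8}+o(1))\frac{\log^2(1/\epsilon)}{\rho M\log(1/\delta)}$ sweeps, where $\rho$ is the relative gap. A block algorithm that stores three blocks attains these bounds. The lower bound allows a momentum step to be any deterministic function of the whole history.

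## 1 Introduction

CCA looks for the directions in which two views of the same samples are most correlated. Given regularized auto-covariance matrices $\mathbf C_{xx},\mathbf C_{yy}$ and the cross-covariance matrix $\mathbf C_{xy}$, the $k$-CCA problem is

$$\max_{\mathbf\Phi^\top\mathbf C_{xx}\mathbf\Phi=\mathbf\Psi^\top\mathbf C_{yy}\mathbf\Psi=\mathbf I_k}\operatorname{tr}(\mathbf\Phi^\top\mathbf C_{xy}\mathbf\Psi).$$

Its solution comes from the top $k$ singular vectors of $\mathbf C=\mathbf C_{xx}^{-1/2}\mathbf C_{xy}\mathbf C_{yy}^{-1/2}$, whose singular values are $1\ge\sigma_1\ge\sigma_2\ge\cdots$. ALS avoids forming $\mathbf C$. It repeats a *sweep* of two inexact least-squares solves,

$$\widehat{\mathbf\Psi}\approx\mathbf C_{yy}^{-1}\mathbf C_{xy}^\top\mathbf\Phi,\qquad \widehat{\mathbf\Phi}\approx\mathbf C_{xx}^{-1}\mathbf C_{xy}\widehat{\mathbf\Psi},\tag{1}$$

followed by orthonormalization. With $\rho=\log(\sigma_k^2/\sigma_{k+1}^2)$ and $L=\log(1/\epsilon)$, it needs about $L/\rho$ sweeps to reach accuracy $\epsilon$.

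Xu and Li (2021) showed that momentum need not accompany both solves. Their accALS applies it once per sweep and takes $\tilde O(1/\sqrt\rho)$ sweeps. This raises a question that we have not seen asked: how often must plain ALS be interrupted in order to accelerate it?

With exact solves the question is empty, because a single combination of all the plain iterates reproduces any Krylov method. That combination has exponentially large coefficients, however, and amplifies the errors in (1). The answer must therefore relate the frequency of momentum to the accuracy $\delta$ of a sweep.

We find this relation. Put $b=\log(1/\delta)$ and, for $0\le c\le1$,

$$\alpha(c)=\int_0^{\pi/2}\frac{q(c\sin\varphi)}{\sin\varphi}\,d\varphi,\qquad q(z)=\sqrt{1+z}-\sqrt{1-z}.\tag{2}$$

The function $\alpha$ is increasing and convex, with $\alpha'(0)=\pi/2$ and $\alpha(1)=\log(3+2\sqrt2)$. Let $c(a)=\alpha^{-1}(\min\{a,\alpha(1)\})$. With $M$ momentum steps, the optimal number of sweeps is asymptotically the solution $T_*$ of

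$$2T_*\sqrt{\rho\,c(Mb/T_*)}=L.\tag{3}$$

Table 1 shows the two ends of this law, and Corollary 3.3 gives the precise conditions.

Table 1: Leading terms, with $M_*=\alpha(1)L/(2b\sqrt\rho)$.

| | momentum steps | sweeps |
|---|---|---|
| ALS | none | $L/\rho$ |
| accALS | $L/\sqrt{2\rho}$ | $L/\sqrt{2\rho}$ |
| This work (optimal) | $M\ge M_*$ | $L/(2\sqrt\rho)$ |
| This work (optimal) | $1\le M\ll M_*$ | $\pi L^2/(8\rho Mb)$ |

Section 2 reviews earlier work. Section 3 gives the algorithm and the matching bounds, and Section 4 describes two simpler variants. The lemmas are proved in the appendix.

## 2 Related Work

Inexact ALS was analyzed by Ge et al. (2016) and Wang et al. (2016). Momentum for the power method (Xu et al., 2018) was carried over to CCA by Mai and Johansson (2019) and Xu and Li (2019, 2021). The sharpest noise analysis we know is that of Aguié et al. (2026). These guarantees all use momentum at least once per multiplication by the iteration matrix.

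Occasional extrapolation is common elsewhere, for example in $s$-step Krylov methods (Chronopoulos and Gear, 1989) and periodic Anderson acceleration (Pratapa et al., 2016). The ill-conditioning of the monomial basis is a well-known obstacle for such methods, and its growth rate $3+2\sqrt2$ on $[0,1]$ is classical (Gautschi, 1979). This explains why particular methods fail. It does not bound what another method could achieve.

Scieur et al. (2016) and Barré et al. (2022) analyze stabilized extrapolation through Chebyshev problems with penalized or bounded coefficients, and the latter prove upper bounds for the $\ell_1$-constrained problem. Markov inequalities under coefficient bounds are known up to constants (Borwein and Erdélyi, 1997; Servedio et al., 2012). We obtain the exact exponent of the constrained problem at small gap. We also show that it governs adaptive, nonlinear algorithms with any number of restarts.

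Our proofs use several classical ideas. These are the resisting oracle (Nemirovsky and Yudin, 1983), Blaschke products for Müntz polynomials (Newman, 1976; Borwein et al., 1994), and superposition of equilibrium measures (Buyarov and Rakhmanov, 1999).

## 3 Proposed Algorithm and Analysis

We treat $\mathbf\Phi$, since $\mathbf\Psi$ is symmetric. As for accALS, we are given a number $\mu$ with

$$\sigma_{k+1}^2\le\mu,\qquad\sigma_k^2\ge e^{\rho}\mu,\qquad 0<\rho\le1.\tag{4}$$

### 3.1 Algorithm

The algorithm lets plain ALS run for at most $m$ sweeps, samples the run, and restarts from a combination of the samples. For $0<c\le1$, define

$$w_c(y)=\frac2\pi\arcsin\min\Big\{1,\frac{c}{2y\sqrt{1-y^2}}\Big\},\qquad N(t)=\int_0^tw_c(y/m)\,dy .$$

The sampling times $t_1<\dots<t_n$ are the integers $t\in[1,m]$ with $\lfloor N(t)\rfloor>\lfloor N(t-1)\rfloor$.

Let $P_{m,c}$ be the Chebyshev polynomial of the system $\{1,x^{t_1},\dots,x^{t_n}\}$ on $[0,1]$. It is the element of their span that has maximum modulus one there, alternates between $\pm1$ at $n+1$ points, and is positive on $[1,\infty)$. It does not depend on the data. For $c=1$ it is the ordinary Chebyshev polynomial $\mathsf T_m(2x-1)$.

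**Algorithm 1** ALS with rare momentum

**Input:** a $\mathbf C_{xx}$-orthonormal block $\mathbf\Phi$, numbers $\mu$ and $M$, and a polynomial $P=\sum_tp_tx^t$.

1. Set $\mathbf\Phi^-=\mathbf 0$. Repeat Steps 2–4 $M$ times, then output $\mathbf\Phi$.
2. Set $\mathbf S=2p_0\mathbf\Phi-\mathbf\Phi^-$, and then $\mathbf\Phi^-=\mathbf\Phi$.
3. *Plain run.* For $t=1,\dots,\deg P$:
   - Perform (1), and factor $\widehat{\mathbf\Phi}/\mu=\mathbf\Phi\mathbf R$ with the new $\mathbf\Phi$ being $\mathbf C_{xx}$-orthonormal.
   - Set $\mathbf S\leftarrow\mathbf S\mathbf R^{-1}+2p_t\mathbf\Phi$ and $\mathbf\Phi^-\leftarrow\mathbf\Phi^-\mathbf R^{-1}$.
4. *Momentum step.* Factor $\mathbf S=\mathbf\Phi\mathbf R$ in the same way, and set $\mathbf\Phi^-\leftarrow\mathbf\Phi^-\mathbf R^{-1}$.

The accumulator $\mathbf S$ only saves memory and does not affect the run in progress. Taking $P(x)=x$ gives accALS.

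### 3.2 Analysis

**Notions and notations.** Write $\mathbf Q=\mathbf C_{xx}^{1/2}\mathbf\Phi$ and $\mathbf A=\mathbf C\mathbf C^\top/\mu$. A sweep is *$\delta$-accurate*, for $0<\delta\le1$, if it maps an orthonormal $\mathbf Q$ to $\mathbf A\mathbf Q+\mathbf E$ with $\|\mathbf E\|_2\le\delta$. This holds when both solves in (1) have error at most $\delta\mu/2$ in their covariance metrics.

Let $\theta(\mathbf Q)$ be the largest principal angle to the top-$k$ eigenspace of $\mathbf A$, and let $\theta_0<\pi/2$ be its initial value. For a polynomial $p$, the sum of the moduli of its coefficients is denoted by $\|p\|_1$.

A *$(T,M)$-algorithm* is deterministic and accesses $\mathbf A$ through at most $M$ plain runs of total length at most $T$. Within a run, each sweep is applied to the orthonormalized result of the previous one. Before each run, the algorithm chooses its length and its starting block of $k$ columns. These choices, and the output, may be arbitrary functions of the initial block and everything returned so far. Each run thus ends with one momentum step, understood in a broad sense that includes Anderson extrapolation and Rayleigh–Ritz over the entire history.

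The algorithm *reaches accuracy $\epsilon\in(0,1)$* if its output has $\tan\theta\le\epsilon$ for every instance of (4), every start with $\tan\theta_0\le1$, and all $\delta$-accurate sweeps. It has *overlap $\chi$* if all its runs then start from blocks with $\cos\theta\ge\chi$. Every algorithm has overlap $0$.

**Theorem 3.1** *There is an absolute constant $C_0$, and for each $\eta\in(0,1]$ a constant $C_\eta$, such that the following holds. Let $m,M\ge1$, $T=Mm$, $0<\epsilon<1$, and suppose that*

$$b_-:=b-C_0\log\frac{2T(1+\tan\theta_0)}{\epsilon}\ge C_\eta.$$

*Set $c=c(b_-/m)$. With $\delta$-accurate sweeps and $P=P_{m,c}$, Algorithm 1 uses at most $T$ sweeps and outputs a block with*

$$\tan\theta\le C_\eta\,e^{-(2-\eta)T\sqrt{c\rho}}\tan\theta_0+\epsilon .$$

*Every run starts from a block with $\tan\theta\le\tan\theta_0+\epsilon$.*

**Theorem 3.2** *For every $k\ge1$, if a $(T,M)$-algorithm with overlap $\chi\in[0,1]$ reaches accuracy $\epsilon$, then*

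$$L\le2T\sqrt{\rho\,c(Mb_+/T)}+\rho T,\qquad b_+:=b+\log\frac{648\,T}{\epsilon(\chi+\delta)} .$$

**Corollary 3.3** *Let $\epsilon,\rho\le1/3$ and $M\ge1$.*

*(a) There is an absolute constant $C$ such that, if $b\ge C\log\frac1{\epsilon\rho}$, the least $T$ for which a $(T,M)$-algorithm reaches accuracy $\epsilon$ is*

$$\Theta\Big(\frac{L}{\sqrt\rho}+\frac{L^2}{\rho Mb}\Big).$$

*(b) Let $\epsilon,\rho\to0$ and $b/\log\frac1{\epsilon\rho}\to\infty$, with $M$ varying arbitrarily. Among algorithms with overlap $\epsilon$, the least $T$ is $(1+o(1))T_*$, where $T_*$ solves (3).*

**Proof of Theorem 3.1.** We need a bound on the coefficients of $P_{m,c}$ and a bound on its growth. Put $\tau=2\sum_jt_j$.

**Lemma 3.4** *We have $\tau\ge cm^2-2m$ and $\|P_{m,c}\|_1\le(2m)^{O(1)}e^{m\alpha(c)}$, with an absolute implied constant.*

**Lemma 3.5** *We have $P_{m,c}(x)\ge x^{t_n}$ for $x\ge1$. For each $\eta\in(0,1]$, if $t_n/\tau$ is small enough in terms of $\eta$, then $P_{m,c}(e^s)\ge\cosh((2-\eta)\sqrt{\tau s})$ for all $s\ge0$.*

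The next lemma shows that the error amplification $\|P\|_1$ is paid only once. It does not compound over the runs.

**Lemma 3.6** *Let $P$ have degree $m\ge1$ and satisfy $|P|\le1$ on $[0,1]$. Suppose $P(x)\ge\max\{x^m,\cosh\vartheta\}$ for $x\ge e^\rho$, where $\vartheta>0$. Put $h=1+\tan\theta_0$ and $\epsilon'=C_1M^3mh^4\|P\|_1\delta$, for a suitable absolute constant $C_1$. If $\epsilon'\le1$, then Algorithm 1 is well defined, and after $j\le M$ momentum steps*

$$\tan\theta\le\min\{1,(1+2j\vartheta)e^{-j\vartheta}\}\tan\theta_0+\epsilon' .$$

If $c<1$, convexity gives $cm\ge b_-/\alpha(1)$. By Lemma 3.4, a large $C_\eta$ then makes $t_n/\tau\le1/(cm-2)$ small and makes $\tau/(cm^2)$ at least nearly one. So Lemma 3.5 allows $\vartheta=(2-\eta/2)m\sqrt{c\rho}$ in Lemma 3.6. The same value works when $c=1$, because

$$\mathsf T_m(2e^s-1)=\cosh\big(2m\operatorname{arccosh}e^{s/2}\big)\ge\cosh(2m\sqrt s).\tag{5}$$

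Since $m\alpha(c)\le b_-$, Lemma 3.4 gives $\epsilon'\le\epsilon$ when $C_0$ is large enough. The factor $1+2M\vartheta$ is absorbed by $C_\eta$ and the remaining slack in the exponent. □

**Proof of Theorem 3.2.** An adversary can use the errors to erase every direction that could only be reached through large coefficients. This reduces any algorithm to a polynomial.

**Lemma 3.7** *Under the hypotheses of Theorem 3.2, there is a polynomial $p$ of degree at most $T$ with $p(e^\rho)=1$, $|p|\le\epsilon$ on $[0,1]$, and*

$$\|p\|_1\le W:=\Big(\frac{648\,T}{\delta(\chi+\delta)}\Big)^M .$$

**Lemma 3.8** *If $\deg p\le T$, $|p|\le1$ on $[0,1]$, and $\|p\|_1\le e^{aT}$ with $a>0$, then $\log|p(e^\rho)|\le T\big(2\sqrt{\rho\,c(a)}+\rho\big)$.*

Apply Lemma 3.8 to $p/\epsilon$, noting that $W/\epsilon\le e^{Mb_+}$. □

**Proof of Corollary 3.3.** The function $c(\cdot)$ is concave, nondecreasing, and comparable to $\min\{1,a\}$. Hence the left side of (3), divided by $\sqrt{T_*}$, is nondecreasing in $T_*$. It follows that $T_*$ is unique and has the order stated in (a). It also changes by a factor $1+o(1)$ when $b$ or $L$ does. For $T=O(T_*)$ we have

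$$\log T=O\Big(\log\frac1{\epsilon\rho}\Big),\qquad\rho T=O\big(L\sqrt\rho+L^2/b\big).$$

In (b) we therefore have $b_\pm=(1+o(1))b$ and $\rho T=o(L)$, so Theorem 3.2 gives the lower bound.

For the upper bound, fix a small $\eta'>0$ and set $T'=(1+\eta')T_*$. Use $m=\lceil T'/M\rceil$ and $\lceil T'/m\rceil\le M$ runs. The product of these two numbers lies between $T'$ and $T'+\sqrt{T'}+1$. Either $c(b_-/m)=1$, or $m$ is large and equals $(1+o(1))T'/M$. Theorem 3.1, applied with $\epsilon/2$ and a small enough $\eta$, now gives accuracy $\epsilon$ and overlap $1/3$.

In (a), the same argument applies up to constants. Here $b_-\ge b/2$, and $b_+\le3b$ even for $\chi=0$. If the term $\rho T$ exceeds $L/2$, the lower bound is immediate. □

**Remark 1** The full rate $2\sqrt\rho$ per sweep is attainable exactly when the average period $T/M$ is at most $(1+o(1))\,b/\log(3+2\sqrt2)$. Uneven or history-dependent periods do not help.

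**Remark 2** The case $M=1$ describes post-processing of an uninterrupted ALS run. In the regime of (b), the best speed-up over plain ALS is a factor of $8b/(\pi L)$, as long as $b\ll L/\sqrt\rho$.

**Remark 3** The overlap condition in (b) only excludes restarts that are nearly orthogonal to the target. Without it, Theorem 3.2 holds with $b_+\approx2b$, which determines the optimum within a factor of $2+o(1)$.

## 4 Practical Implementation

Lemma 3.6 also covers two polynomials with explicit coefficients.

*Equally spaced samples.* Take $P(x)=\mathsf T_n(2x^\ell-1)$, with period $m=n\ell$ and $n=\lfloor b_-/\alpha(1)\rfloor$. Then $\|P\|_1=\mathsf T_n(3)\le e^{b_-}$, and (5) gives $\vartheta=2n\sqrt{\ell\rho}$. When momentum is rare, this takes about $\alpha(1)L^2/(4\rho Mb)$ sweeps. That exceeds the optimum by the factor $2\alpha(1)/\pi\approx1.12$.

*Ordinary momentum with a lag.* Take $P(x)=x^m$. A momentum step then just subtracts the rescaled start of the previous run. Here $\|P\|_1=1$ and $\vartheta=\sqrt{2m\rho}$, so about $M\lceil L^2/(2\rho M^2)\rceil$ sweeps suffice. When momentum is rare, this is within a factor $O(b)$ of the optimum.

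## 5 Conclusion

Applying momentum at every other update is one point on a curve that can be computed exactly. Momentum can be withheld for a number of sweeps proportional to the number of correct digits in each solve, at no cost in the rate. Beyond that, the product of the numbers of sweeps, momentum steps and digits is of order $L^2/\rho$. Our lower bound concerns deterministic algorithms that see the data through sweeps with worst-case errors. We have not determined the sharp constant when $b$ and $L$ are comparable.

## Appendix: Proofs of the Lemmas

### A.1 Proof of Lemma 3.4

Write $w_c=\int_0^c\omega_r\,dr$, where $\omega_r(y)=\frac2\pi(4y^2(1-y^2)-r^2)^{-1/2}$ on the interval $(y_-,y_+)\subset(0,1)$ on which the radicand is positive, and $\omega_r=0$ elsewhere. The measure $2y\,\omega_r(y)\,dy$ is a probability measure under which $y^2$ has the arcsine law on $[y_-^2,y_+^2]$. Hence $\int_0^m2t\,dN(t)=cm^2$. Summation by parts gives

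$$\sum_jt_j=m\lfloor N(m)\rfloor-\sum_{t=0}^{m-1}\lfloor N(t)\rfloor\ge\int_0^mt\,dN(t)-m,$$

which is the first claim.

Next let $G_r(x)=\int\log\frac{y+x}{|y-x|}\,\omega_r(y)\,dy$ for $x\ge0$, so that $G_r(0)=0$. Its derivative is the Stieltjes transform of this arcsine law at $x^2$. It equals $2(r^2-4x^2(1-x^2))^{-1/2}$ for $x<y_-$, vanishes on $(y_-,y_+)$, and is negative beyond $y_+$. The substitution $2x=q(r\sin\varphi)$ gives $4x^2(1-x^2)=r^2\sin^2\varphi$, and so

$$\max G_r=\int_0^{\pi/2}q'(r\sin\varphi)\,d\varphi=\alpha'(r).$$

Integrating over $r$, we obtain for each $j$

$$\int_0^m\log\frac{y+t_j}{|y-t_j|}\,dN(y)\le m\alpha(c).\tag{6}$$

Set $k_t=\log\frac{t+t_j+1}{|t-t_j|}$ for integers $t\ne t_j$ in $[1,m]$, and $k_{t_j}=0$. For $y\in[t-1,t]$ and $t\neq t_j$, the number $k_t$ exceeds the nonnegative integrand in (6) by at most $2/t+1/|t-t_j|$. The sequence $(k_t)$ has maximum and total variation $O(\log2m)$. Since $0\le N'\le1$ and $|\lfloor N\rfloor-N|\le1$, another summation by parts yields

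$$\sum_{i\ne j}k_{t_i}\le m\alpha(c)+O(\log2m).$$

Now include the exponent $t_0=0$. By Müntz's formula, the distance in $L^2[0,1]$ from $x^{t_j}$ to the span of the other monomials is

$$(2t_j+1)^{-1/2}\prod_{i\ne j}\frac{|t_i-t_j|}{t_i+t_j+1}.$$

Since $\|P_{m,c}\|_{L^2}\le1$, the coefficient $|p_{t_j}|$ is at most the reciprocal of this distance. For $j\ge1$ the factor with $i=0$ costs at most $2$. Also $|p_0|=|P_{m,c}(0)|\le1$. Summing over $j$ proves the second claim. □

### A.2 Proof of Lemma 3.5

Write $P=P_{m,c}$. Every $f$ in the same span with $|f|\le1$ on $[0,1]$ satisfies

$$|f(x)|\le P(x)\qquad(x\ge1).\tag{7}$$

Otherwise $P-(P(x)/f(x))f$ would have $n$ zeros in $(0,1)$ and another at $x$, contradicting Descartes' rule of signs. Taking $f=x^{t_n}$ proves the first claim.

For the second, let $a_j=t_j/\tau$, so that $2\sum_ja_j=1$. Let $\mathcal K\subset L^2(0,\infty)$ be the span of the functions $e^{-a_js}$. By (7), it suffices to find for each $s\ge0$ some $f\in\mathcal K$ with

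$$f(-s)\ge\cosh\big((2-\eta)\sqrt s\big)\sup_{[0,\infty)}|f|>0.\tag{8}$$

The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space $H^2$ of the right half-plane. It identifies $\mathcal K^\perp$ with $BH^2$, where $B(z)=\prod_j\frac{z-a_j}{z+a_j}$.

*Large $s$.* Let $g\in\mathcal K$ have transform $1-B$. Then $\langle g,f\rangle=f(0)$ for $f\in\mathcal K$, and $\|g\|_2^2=g(0)=1$. For $s\ge0$ it follows that $|g(s)|=|\langle g,g(\cdot+s)\rangle|\le1$. Near infinity,

$$1+\sum_{r\ge0}(-1)^rg^{(r)}(0)z^{-r-1}=B(-z)=\exp\Big(2\sum_j\operatorname{artanh}\frac{a_j}z\Big),$$

and the coefficients on the right dominate those of $e^{1/z}$. Hence

$$g(-s)\ge\sum_{r\ge0}\frac{s^r}{r!(r+1)!}=e^{(2-o(1))\sqrt s}\qquad(s\to\infty).$$

So (8) holds for $s\ge s_1$, where $s_1$ depends only on $\eta$.

*Bounded $s$.* Let $\xi$ be the characteristic function of a smooth radial probability density supported in the unit disc of $\mathbb R^2$. Define $\phi$ by

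$$\phi(|y|^2/4)=\cos\big((1-\eta/4)|y|\big)\,\xi(\eta y/4),\qquad y\in\mathbb R^2 .$$

By the Paley–Wiener–Schwartz theorem, the right side has a smooth radial Fourier transform supported in the unit disc. Therefore

$$\phi(s)=\int_0^1\psi(u)J_0(2\sqrt{us})\,du$$

for a bounded $\psi$, where $J_0$ is the Bessel function. The function $\phi$ is entire, and $\phi$ and $\phi'$ decay rapidly on $[0,\infty)$. From its definition, $\phi(0)=1$, $\phi'(0)<0$, and $|\phi|<1$ on $(0,\infty)$. Since $\xi\ge1$ at imaginary arguments, also $\phi(-s)\ge\cosh((2-\eta/2)\sqrt s)$.

The Laplace transform of $J_0(2\sqrt{us})$ is $e^{-u/z}/z$, so $\hat\phi(z)=z^{-1}\hat\psi(1/z)$. The map $F\mapsto z^{-1}F(1/z)$ is a unitary involution of $H^2$. As $\psi$ is supported in $[0,1]$, we have $\hat\psi\perp e^{-z}H^2$, and thus $\hat\phi\perp e^{-1/z}H^2$.

Let $f$ be the orthogonal projection of $\phi$ onto $\mathcal K$, and let $\max_ja_j\to0$. Then $B(z)\to e^{-1/z}$ at each nonzero imaginary $z$, and both have modulus one there. By dominated convergence,

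$$\|f-\phi\|_2=\sup_{\|F\|_{H^2}\le1}|\langle\hat\phi,BF\rangle|\le\|(B-e^{-1/z})\hat\phi\|_{H^2}\to0 .$$

To strengthen this convergence, let $D$ be differentiation on $\mathcal K$. Integration by parts gives $D+D^*=-g\otimes g$. Hence $2\|D\|_F^2+2\sum_ja_j^2=1$, and $\|D\|\le1$. This has two consequences.

- We have $\|f-\phi\|_\infty^2\le2\|f-\phi\|_2\|f'-\phi'\|_2\to0$ on $[0,\infty)$.
- We have $|f^{(r)}(0)|=|\langle g,D^rf\rangle|\le\|\phi\|_2$ for all $r$. The functions $f$ thus form a normal family, and converge to $\phi$ locally uniformly in $\mathbb C$.

By the properties of $\phi$, eventually $\sup_{[0,\infty)}|f|=f(0)$. Moreover, $f(-s)/f(0)\ge\phi(-s)-o(1)s$ uniformly on $[0,s_1]$. This proves (8) on $[0,s_1]$ once $\max_ja_j$ is small enough. □

### A.3 Proof of Lemma 3.6

Undoing the normalizations, Algorithm 1 reads

$$\mathbf Z^{0}=\mathbf Z_j,\qquad\mathbf Z^{t+1}=(\mathbf A+\mathbf\Delta_{j,t})\mathbf Z^t,\qquad\mathbf Z_{j+1}=2\sum_tp_t\mathbf Z^t-\mathbf Z_{j-1},$$

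where superscripts count sweeps, $\mathbf Z_{-1}=\mathbf 0$, and $\|\mathbf\Delta_{j,t}\|\le\delta$. All norms are spectral.

Write $\mathbf A=\operatorname{diag}(\mathbf\Lambda_1,\mathbf\Lambda_2)$, with the top $k$ eigenvalues in $\mathbf\Lambda_1$, and put $\mathbf P_i=P(\mathbf\Lambda_i)$. Split each $\mathbf Z$ into its top block $\mathbf F$ and the remainder $\mathbf G$. Let $\mathbf H=\mathbf G\mathbf F^{-1}$, whose norm is $\tan\theta$. Let $\mathbf K_j=\mathbf F_{j-1}\mathbf F_j^{-1}$, with $\mathbf K_0=\mathbf 0$ and $\mathbf H_{-1}=\mathbf 0$. Assume inductively that $\|\mathbf H_i\|\le h$ and $\|\mathbf K_i\|\le1$ for $i\le j$.

One sweep gives

$$\mathbf F^t(\mathbf F^{t+1})^{-1}=\mathbf\Lambda_1^{-1}+O(\delta h),\qquad\mathbf H^{t+1}=\mathbf\Lambda_2\mathbf H^t\mathbf\Lambda_1^{-1}+O(\delta h^2).$$

Both $\mathbf\Lambda_1^{-1}$ and $\mathbf\Lambda_2$ are contractions, and $\delta_0:=mh^2\|P\|_1\delta\le1/C_1$ is small. The errors therefore add up along the run, and

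$$\mathbf F^t(\mathbf F^m)^{-1}=\mathbf\Lambda_1^{t-m}+O(m\delta h),\qquad\mathbf G^t(\mathbf F^m)^{-1}=\mathbf\Lambda_2^t\mathbf H_j\mathbf\Lambda_1^{-m}+O(m\delta h^2).$$

Consequently,

$$\begin{aligned}\mathbf F_{j+1}(\mathbf F^m)^{-1}&=(2\mathbf P_1-\mathbf K_j)\mathbf\Lambda_1^{-m}+O(\delta_0),\\ \mathbf G_{j+1}(\mathbf F^m)^{-1}&=(2\mathbf P_2\mathbf H_j-\mathbf H_{j-1}\mathbf K_j)\mathbf\Lambda_1^{-m}+O(\delta_0).\end{aligned}$$

The main term in the first line has inverse $\mathbf\Lambda_1^m\mathbf P_1^{-1}(2\mathbf I-\mathbf K_j\mathbf P_1^{-1})^{-1}$, of norm at most one. So $\mathbf F_{j+1}$ is invertible, and

$$\mathbf K_{j+1}=(2\mathbf P_1-\mathbf K_j)^{-1}+\mathbf N'_{j+1},\qquad\mathbf H_{j+1}=(2\mathbf P_2\mathbf H_j-\mathbf H_{j-1}\mathbf K_j)\mathbf K_{j+1}+\mathbf N_{j+1}.$$

Both error terms are $O(h\delta_0)$. For large $C_1$ they are at most $\delta_1:=\epsilon'/(3M^3h)$.

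The numbers $\kappa_i=\sinh(i\vartheta)/\sinh((i+1)\vartheta)\le i/(i+1)$ satisfy $\kappa_{i+1}=1/(2\cosh\vartheta-\kappa_i)$. This map is increasing and 1-Lipschitz on $[0,1]$. Hence $\|\mathbf K_i\|\le\kappa_i+i\delta_1\le1$ for $i\le j+1$.

Let $\mathsf U_i$ be the Chebyshev polynomials of the second kind, so that $\|\mathsf U_i(\mathbf P_2)\|\le i+1$. Solving the second recurrence gives

$$\mathbf H_i=\mathsf U_i(\mathbf P_2)\mathbf H_0\mathbf K_1\cdots\mathbf K_i+\sum_{l=1}^i\mathsf U_{i-l}(\mathbf P_2)\mathbf N_l\mathbf K_{l+1}\cdots\mathbf K_i .$$

Therefore, for $i\le j+1$,

$$\|\mathbf H_i\|\le\frac{(i+1)\sinh\vartheta}{\sinh((i+1)\vartheta)}\tan\theta_0+3i^3h\delta_1 .$$

The fraction is at most $\min\{1,(1+2i\vartheta)e^{-i\vartheta}\}$. This closes the induction and proves the lemma. □

### A.4 Proof of Lemma 3.7

*The instance.* Let $\mathcal P$ be the compact convex set of real polynomials with $\deg p\le T$, $p(e^\rho)=1$ and $\|p\|_1\le W$. By the minimax theorem, some probability measure $\nu$ on $[0,1]$ satisfies

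$$\min_{p\in\mathcal P}\int p^2\,d\nu=\min_{p\in\mathcal P}\max_{[0,1]}p^2.\tag{9}$$

By Gauss quadrature, we may assume that $\nu$ has at most $T+1$ atoms.

On $\mathcal H=\mathbb R^{k-1}\oplus\mathbb R\oplus L^2(\nu)$, let $\bar{\mathbf A}$ act as $e^\rho$ on the first two summands and as multiplication by $x$ on the third. Put $\mathbf B=e^{-\rho}\bar{\mathbf A}$. Let $\bar{\mathbf Q}_0$ consist of the standard basis of $\mathbb R^{k-1}$ and the vector $v=(0,1,1)/\sqrt2$.

The instance will be $\mathbf A=\mathbf J\bar{\mathbf A}\mathbf J^\top$ with start $\mathbf J\bar{\mathbf Q}_0$, for an isometry $\mathbf J$ into a space of dimension $\dim\mathcal H+k(M+1)$. It has $\tan\theta_0=1$, and it is the CCA instance with $\mathbf C=(\mu\mathbf A)^{1/2}$.

We define $\mathbf J$ gradually on nested subspaces $\mathcal V_i$, beginning with $\mathcal V_0=\operatorname{span}\bar{\mathbf Q}_0$. New images are always chosen orthogonal to all blocks submitted so far. The last extension, to all of $\mathcal H$, is also chosen orthogonal to the output. Thus a block $\mathbf Q$ submitted after $i$ runs has $\mathbf J^\top\mathbf Q$ in $\mathcal V_i$, and $\mathbf J^\top\mathbf Q$ is already determined at that time.

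*The subspaces.* Put $\chi'=(\chi+\delta)/9$ and $\gamma=\delta\chi'/24$. Let $\mathbf\Pi_i$ be the projector onto $\mathcal V_i$. If run $i+1$ has length $m$, consider the linear map

$$(f_1,\dots,f_m)\in\mathcal V_i^m\ \longmapsto\ (\mathbf I-\mathbf\Pi_i)\sum_{t=1}^m\mathbf B^tf_t .$$

Form $\mathcal V_{i+1}$ by adding to $\mathcal V_i$ the left singular vectors of this map whose singular values are at least $\gamma$. Then

$$\|(\mathbf I-\mathbf\Pi_{i+1})\mathbf B^t\mathbf\Pi_i\|\le\gamma\qquad(1\le t\le m).\tag{10}$$

Moreover, every unit vector of $\mathcal V_{i+1}$ can be written as $\sum_{t=0}^m\mathbf B^tf_t$, with $f_t\in\mathcal V_i$ and

$$\sum_{t=0}^m\|f_t\|\le1+2\sqrt m/\gamma\le3T/\gamma .$$

By induction, every unit vector of the last subspace equals $p(\bar{\mathbf A})v$ modulo $\mathbb R^{k-1}$, where $\deg p\le T$ and $\|p\|_1\le(3T/\gamma)^M=W$.

*The answers.* Suppose run $i+1$ starts from $\mathbf Q$. Let $\mathbf O$ be an orthogonal polar factor of the top $k\times k$ block of $\mathbf J^\top\mathbf Q$, and set

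$$\mathbf F=\mathbf J^\top\mathbf Q+\tfrac\delta6\,\bar{\mathbf Q}_0\operatorname{diag}(2^{-1/2},\dots,2^{-1/2},1)\,\mathbf O .$$

The columns of $\mathbf F$ lie in $\mathcal V_i$, and $\|\mathbf F\|\le2$. The earlier answers are admissible by induction, so $\mathbf Q$ has overlap at least $\chi$. The top block of $\mathbf F$ therefore has least singular value at least $\chi+\delta/9\ge\chi'$.

We answer so that the unnormalized iterates are $e^{t\rho}\mathbf Z_t$, where $\mathbf Z_0=\mathbf Q$ and $\mathbf Z_t=\mathbf J\mathbf\Pi_{i+1}\mathbf B^t\mathbf F$ for $t\geq1$. For $1\le t<m$, (10) gives

$$\|\mathbf Z_{t+1}-e^{-\rho}\mathbf A\mathbf Z_t\|\le4\gamma,\qquad\sigma_{\min}(\mathbf Z_t)\ge\chi'-2\gamma\ge\chi'/2 .$$

The error of the corresponding normalized sweep is at most $8e^\rho\gamma/\chi'\le\delta$. At $t=0$ it is at most $e^\rho(2\gamma+\delta/6)\le\delta$. So all sweeps are $\delta$-accurate.

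*The output.* Its span contains a nonzero vector $y$ orthogonal to $\mathbf J\mathbb R^{k-1}$. Since the output has $\tan\theta\le\epsilon$, the normalization of $\mathbf J^\top y$ is a vector $p(\bar{\mathbf A})v$ as above with

$$p(e^\rho)^2+\int p^2\,d\nu=2,\qquad\int p^2\,d\nu\le\epsilon^2p(e^\rho)^2 .$$

Hence $|p(e^\rho)|\ge1$ and $p/p(e^\rho)\in\mathcal P$. Both sides of (9) are therefore at most $\epsilon^2$. □

### A.5 Proof of Lemma 3.8

Write $c=c(a)$. If $c=1$, Chebyshev's bound gives $\log|p(e^\rho)|\le2T\operatorname{arccosh}e^{\rho/2}\le T(2\sqrt\rho+\rho)$.

For $c<1$ we construct a harmonic majorant. Let $\Gamma=\{e^{i\varphi}:|\sin(\varphi/2)|\ge c\}$. This is an arc through $-1$ whose endpoints are the zeros of $(x-1)^2+4c^2x$. Let $R(x)$ be the square root of that quadratic on $\mathbb C\setminus\Gamma$ with $R(x)\sim x$ at infinity. It is positive on $(-1,\infty)$.

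On the simply connected domain $\Omega=\{\operatorname{Im}x>0\}\setminus\Gamma$, define

$$\zeta(x)^2=\frac12\Big(1+\frac{R(x)}{x-1}\Big),\qquad u(x)=\operatorname{Re}\int_1^x\zeta(y)\,\frac{dy}y .$$

The first expression has no zero in $\Omega$, so $\zeta$ is analytic there. We choose the branch that is positive on $(1,\infty)$. The singularities of $\zeta(y)/y$ at $0$ and $1$ are integrable, so $u$ is continuous up to the boundary. At infinity, $\zeta=1+O(1/x)$ and $u=\log|x|+O(1)$.

The boundary values are as follows.

- On $(0,1)$ we have $R>1-x$. So $\zeta$ is imaginary and $u=0$.
- On the rest of the real axis $\zeta$ is real. So the normal derivative of $u$ vanishes.
- On both sides of $\Gamma$ we have $(R/(x-1))^2=1-c^2/\sin^2(\varphi/2)\in[0,1)$. So $\zeta$ is real, while $dy/y$ is imaginary. Thus $u$ is constant on $\Gamma$, with the same constant on both sides by continuity at the endpoint.

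To find this constant, follow the branch from $(1,\infty)$. It is negative imaginary on $(0,1)$, behaves like $-ic\sqrt x$ near $0$, and is therefore positive on $(-1,0)$. At $x=-\tan^2(\varphi/2)$, with $0<\varphi<\pi/2$, we have $2\zeta=q(c\sin\varphi)$ and $dx/x=2\,d\varphi/\sin\varphi$. By (2), $u=\alpha(c)=a$ on $\Gamma$.

Even reflection extends $u$ harmonically to $\mathbb C\setminus([0,1]\cup\Gamma)$. There, $\log|p|-Tu$ is subharmonic and bounded above near infinity. It is nonpositive on the boundary, since $|p|\le\|p\|_1\le e^{aT}$ on $\Gamma$. The maximum principle gives $\log|p|\le Tu$.

Finally, for $s>0$,

$$\zeta(e^s)^2=\frac12\Big(1+\sqrt{1+c^2/\sinh^2(s/2)}\Big)\le1+\frac cs .$$

Hence $u(e^\rho)=\int_0^\rho\zeta(e^s)\,ds\le\rho+2\sqrt{c\rho}$. □
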